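\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tR}{\widetilde R}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}

\title{Error Bounds for Semi-Supervised Conditional Generation
through Duality and Offset Symmetrization}
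\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are scarce, a conditional generator can be built in two stages, only
the first of which needs labeled data. Liu, Jiao and Huang bound the
Kullback--Leibler error of such a generator, RepG, by a conditional mutual
information plus two nonparametric rates. We give a short proof of this bound.
The sampling error is controlled by differentiating one expectation along the
interpolation path, with no path measures, no Girsanov theorem and no exponential
integrability condition. The estimation error is controlled by one
symmetrization, with no truncation of the response. The original statement needs
one correction: its second stage is trained on clean representations but receives
noisy ones, and we show by an example that the bound can then fail. Our proof
gives the stated bias term, constant and rates when this mismatch is removed,
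either in training or in sampling.
\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of conditional generation is to sample from the law $P_{X\mid Y}$ of a
vector $X\in\Rbb^d$ given a condition $Y\in\Rbb^q$. In the semi-supervised version
of the problem, one observes $n$ pairs $(X,Y)$ and $N$ further copies of $X$. A
useful error bound should charge the dimension $d$ to the pooled sample size $n+N$
rather than to $n$.

The method RepG of \citet{Liu2026} does this with a fixed representation
$R=R(X)\in\Rbb^k$. It generates $R$ from $Y$, and then $X$ from $R$. Each stage
fits a velocity field by least squares and runs a stochastic differential equation
(SDE) up to time $1-\varepsilon$. Let $\tX$ and $\tR$ be the noisy versions of $X$
and $R$ that correspond to this early stopping. The main theorem of that paper,
stated in its Section~4.2.1, bounds the expected Kullback--Leibler (KL) error by
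\begin{equation}\label{eq:goal}
I(\tX;Y\mid\tR)+C_\varepsilon\Bigl\{
n^{-\frac{2\beta}{2\beta+q+k+1}}\poly(\log n)
+(n+N)^{-\frac{2\alpha}{2\alpha+d+k+1}}\poly(\log(n+N))\Bigr\},
\end{equation}
where $\beta$ and $\alpha$ are the smoothness indices of the two velocities. The
argument realizes the interpolating laws as marginals of an exact SDE, compares
the exact and fitted SDEs on path space by Girsanov's theorem under an exponential
integrability condition, and projects back to the terminal time. It then analyzes
network regression with an unbounded target. (We compare with the route described
in their main text; the version available to us omits the detailed proofs.)

Semi-supervised generation has also been analyzed through latent distribution
matching \citep{Chong2026} and label augmentation \citep{Su2026}. We know of no
other proof of \eqref{eq:goal}, but our tools have clear precedents. The KL
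divergence between two diffusions can be bounded by their drift discrepancy by
differentiating the entropy of two Fokker--Planck solutions
\citep{Bogachev2016,Albergo2023}, or by localizing Girsanov's theorem, which
already avoids Novikov's condition \citep{Chen2023}. We use the dual form of the
entropy computation, which combines the variational formula of \citet{DV1975} with
the Hopf--Cole logarithmic transform \citep{Fleming1978}. Test functions solving a
backward equation were applied to generative models, in integral probability
metrics, by \citet{Mimikos2024}. Our regression argument is an offset
symmetrization in the sense of \citet{Liang2015}; see \citet{Duan2023} for its use
with ReLU networks. Training a second stage on noisy conditions is the truncated
conditioning augmentation of \citet{Ho2022}.

This paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{eq:goal} from the chain rule and two short computations. The
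first compares the fitted sampler directly with the interpolation path. It never
introduces the exact SDE, a density or a score, and it needs only a second moment.
The second handles the unbounded response by conditioning on the sample. Apart
from textbook facts, we import only the approximation rate and the
pseudodimension of ReLU networks.

\item We show that the original statement cannot hold literally. Its second stage
is trained on $R$ but is given an approximate draw of $\tR$.
Proposition~\ref{prop:counter} exhibits a model satisfying all the original
hypotheses in which \eqref{eq:goal} tends to zero and the error does not.

\item We cover both natural corrections with the same proof
(Theorem~\ref{thm:main}). One keeps the original estimators and hypotheses, and
denoises the representation between the stages. The other keeps the original
sampler, and trains the second stage on $\tR$. For the uncorrected procedure we
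prove a total variation bound with an explicit extra term.
\end{enumerate}

Section~\ref{sec:rep} gives the error decomposition, and Section~\ref{sec:ssl}
defines the estimators. The results are stated in Section~\ref{sec:theory} and
discussed in Section~\ref{sec:con}. Appendix~\ref{app:main} contains the entire
proof of the main theorem. Appendix~\ref{app:mismatch} treats the uncorrected
procedure and is not needed for that proof.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\TV$ for total variation distance.
For a probability measure $Q$ and a kernel $K$, we put $QK=\int K_r\,Q(\diff r)$.
Conditional mutual information is
$I(X;Y\mid R)=\E\,\KL(P_{Y\mid X,R}\|P_{Y\mid R})$. Constants in $\lesssim$,
$\asymp$ and $\poly(\cdot)$ do not depend on the sample sizes.

\section{Representation-based error decomposition}\label{sec:rep}

A two-stage generator draws a representation from a law $Q_y$ and passes it
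through a kernel $K$. Its error splits into three terms, whichever variable is
taken as the representation.

\begin{lemma}\label{lem:chain}
For any random vectors $(X',R',Y)$ and probability kernels $Q$ and $K$,
\[
\E\,\KL(P_{X'\mid Y}\|Q_YK)\le I(X';Y\mid R')
+\E\,\KL(P_{R'\mid Y}\|Q_Y)+\E\,\KL(P_{X'\mid R'}\|K_{R'}).
\]
\end{lemma}

This is the decomposition of \citet{Liu2026}, and we reprove it for completeness.
The same variable $R'$ must be the target of the first stage and the condition of
the second. Early stopping makes the first target $\tR$ rather than $R$, and this
is the source of the mismatch.

\section{Semi-supervised conditional generation}\label{sec:ssl}

We observe $n\ge2$ independent copies of $(X,Y)$ and, independently, $N\ge0$
independent copies of $X$. The representation map is fixed and Borel. Throughout,
$\varepsilon\in(0,1)$ and $\tau=1-\varepsilon$.

\subsection{Conditional stochastic interpolation}

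\begin{assumption}\label{ass:schedule}
The schedules $a,b\in C^1[0,1]$ satisfy $a_0=b_1=1$, $a_1=b_0=0$, and
$\dot a_t<0<\dot b_t$ for $0<t<1$.
\end{assumption}

Both stages use the following construction. Given a target $U$, a condition
$\Theta$ and an independent standard Gaussian vector $G$, set
\[
Z_t=a_tG+b_tU,\qquad V_t=\dot a_tG+\dot b_tU,\qquad
f^*(t,z;\theta)=\E[V_t\mid Z_t=z,\Theta=\theta].
\]
Fix a diffusion level $\eta\ge0$, integrable on $[0,\tau]$. The sampler associated
with a bounded Lipschitz field $f$ and a condition $\theta$ is
\begin{equation}\label{eq:sde}
\diff\bar Z_t=\bigl\{(1+\eta_tw_t)f(t,\bar Z_t;\theta)
-\eta_t\lambda_t\bar Z_t\bigr\}\diff t+\sqrt{2\eta_t}\diff B_t,
\qquad \bar Z_0\sim\mathcal N(0,I),
\end{equation}
where $B$ is an independent Brownian motion,
$w_t=\{a_t^2(\dot b_t/b_t-\dot a_t/a_t)\}^{-1}$ and $\lambda_t=w_t\dot b_t/b_t$.
Substituting the definitions gives
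\begin{equation}\label{eq:algebra}
w_tV_t-\lambda_tZ_t=-G/a_t.
\end{equation}
Put
\[
\gamma_t=\frac{(1+\eta_tw_t)^2}{4\eta_t},\qquad
C_\varepsilon=\sup_{0<t\le\tau}\gamma_t.
\]
We take $C_\varepsilon<\infty$, since otherwise \eqref{eq:goal} says nothing. As
$(1+\eta w)^2\ge\max\{1,4\eta w\}$, we have
\begin{equation}\label{eq:coef}
\eta_t\ge(4C_\varepsilon)^{-1},\qquad 0<w_t\le C_\varepsilon,\qquad
0<\lambda_t\le a_\tau^{-2}\qquad(0<t\le\tau).
\end{equation}
The drift in \eqref{eq:sde} therefore has an integrable Lipschitz constant, and
the equation has a unique strong solution.

\subsection{Velocity field estimation}

Let $\cF(W,L,M)$ be the class of scalar ReLU networks of width at most $W$ and
depth $L$, with output clipped to $[-M,M]$. Let $T\sim\mathrm U(0,1)$ be
independent of $(G,U,\Theta)$, and write $\xi=(T,Z_T,\Theta)\in\Rbb^p$. Given $m$
independent copies $(\xi_i,V_i)$ of $(\xi,V_T)$, the estimator $\widehat f$ is a
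measurable minimizer of $\sum_i|V_i-f(\xi_i)|^2$ over fields whose coordinates lie
in $\cF(W,L,M)$. Every such field is bounded and Lipschitz. The error of any
estimator is
\[
\cE(\widehat f)=\E|\widehat f(\xi)-f^*(\xi)|^2,
\]
where the expectation covers the training sample and an independent $\xi$.

The early-stopped variables are $\tR=a_\tau G'+b_\tau R$ and
$\tX=a_\tau G''+b_\tau X$, with standard Gaussian vectors $G',G''$ independent of
each other and of $(X,Y)$. Let $S$ denote either $R$ or $\tR$. The two stages are
as follows, with $\kappa$ the smoothness index of Assumption~\ref{ass:smooth}.
\[
\begin{array}{l|cccccc}
 & (U,\Theta) & m & p & \kappa & (f^*,\widehat f) & \cE(\widehat f)\\ \hline
\text{Stage 1} & (R,Y) & n & 1+k+q & \beta & (u^*,\widehat u) & \cE_u\\
\text{Stage 2} & (X,S) & n+N & 1+d+k & \alpha & (v^*,\widehat v) & \cE_v
\end{array}
\]
If $S=\tR$, each training observation receives its own copy of $G'$.

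\subsection{Sequential generation}

Let $Q_y$ be the law of $\bar Z_\tau$ for the field $\widehat u$ and condition
$y$. Let $K_s$ be the corresponding law for $\widehat v$ and condition $s$. The
stages are joined by the kernel $H_r=P_{S\mid\tR=r}$, so the generated law is
\[
\widehat P^{\,\mathrm{semi}}_{X\mid Y}=Q_YHK.
\]
\begin{enumerate}
\item[(a)] If $S=R$, the velocities, estimators and errors are those of
\citet{Liu2026}. The kernel $H$ is an added denoising step, which requires the
marginal law of $R$. For $R\sim\mathcal N(0,I)$, the normalization targeted in
their experiments, it is
$H_r=\mathcal N\bigl(b_\tau r/(a_\tau^2+b_\tau^2),\,
a_\tau^2I/(a_\tau^2+b_\tau^2)\bigr)$.
\item[(b)] If $S=\tR$, then $H$ is the identity and the sampler is that of
\citet{Liu2026}. No knowledge of the data distribution is required. The velocity
$v^*$ is now that of $P_{X\mid\tR}$.
\end{enumerate}
The original procedure combines the training in (a) with the sampling in (b). As in
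the original theorem, all results concern the continuous-time samplers.

\section{Theoretical results}\label{sec:theory}

We first treat a single stage, then combine the stages, and finally examine the
original procedure.

\subsection{Error analysis for a single stage}

\subsubsection{From velocity error to sampling error}

\begin{lemma}\label{lem:sampler}
Let Assumption~\ref{ass:schedule} hold, let $\E|U|^2<\infty$, and let $f$ be
bounded and Lipschitz. If $\bar P_\theta$ is the law of $\bar Z_\tau$ in
\eqref{eq:sde}, then
\[
\E\,\KL(P_{Z_\tau\mid\Theta}\|\bar P_\Theta)
\le\int_0^\tau\gamma_t\,\E|(f-f^*)(t,Z_t;\Theta)|^2\diff t
\le C_\varepsilon\,\cE(f).
\]
\end{lemma}

The proof transports a test function backward along the fitted sampler and
evaluates its logarithm on the explicit path $a_tG+b_tU$. All the regularity it
needs comes from $f$. The true velocity enters only through the tower property.

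\subsubsection{Error bounds for the fitted velocity}

Write $\kappa=j+\delta$ with $j$ a nonnegative integer and $0<\delta\le1$. The
class $\mathcal H^\kappa(\mathbb I,A)$ consists of the functions on $\mathbb I$
whose partial derivatives of order at most $j$ are bounded by $A$, and whose
derivatives of order $j$ are $\delta$-H\"older with constant $A$.

\begin{assumption}\label{ass:smooth}
There is a polynomial $P$ such that, in both stages and for all $\rho\ge1$, each
coordinate of $f^*$ belongs to $\mathcal H^\kappa(\mathbb I_\rho,P(\rho))$, where
$\mathbb I_\rho=[0,1]\times[-\rho,\rho]^{p-1}$.
\end{assumption}

\begin{assumption}\label{ass:tail}
For some $\sigma>0$, $\E\exp\{\sigma(|X|+|R|+|Y|)\}<\infty$.
\end{assumption}

The statistical step is the following oracle inequality. Here $\|\cdot\|$ is the
$L^2(P_\xi)$ norm, and the pseudodimension of $\cF$ is the VC dimension of the sets
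$\{(x,y):f(x)>y\}$, $f\in\cF$.

\begin{lemma}\label{lem:ls}
Let $V$ be a scalar response with $\E V^2<\infty$ and $f^*(\xi)=\E[V\mid\xi]$. Let
$\widehat f$ be a least-squares estimator over $\cF=\cF(W,L,M)$, $M\ge1$, based on
$m$ independent copies $(\xi_i,V_i)$. If $\cF$ has pseudodimension at most
$D\ge1$, then
\[
\E\|\widehat f-f^*\|^2\le3\inf_{f\in\cF}\|f-f^*\|^2
+\frac{4D\log(4m^2M)}{m}\,\E\Lambda^2,
\]
where $\Lambda=2M+\max_{i\le m}\{2|f^*(\xi_i)|+6|V_i-f^*(\xi_i)|\}$.
\end{lemma}

Neither $V$ nor $f^*$ has to be bounded. Their size enters the stochastic term only
through a sample maximum, which is logarithmic under Assumption~\ref{ass:tail}. In
each stage we choose
\begin{equation}\label{eq:arch}
WL\asymp m^{\frac{p}{2p+4\kappa}}\log m,\qquad \min\{W,L\}\ge c_0,\qquad
c_0\log m\le M\le\poly(\log m),
\end{equation}
where $c_0$ is a sufficiently large constant. The first condition is the
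architecture of \citet{Liu2026}. The other two specify choices that their statement
leaves open. Some such conventions are necessary: for example, a network of width
one depends on only one linear function of its input.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:schedule}--\ref{ass:tail} and \eqref{eq:arch}, each
stage satisfies
\[
\cE(\widehat f)\le m^{-\frac{2\kappa}{2\kappa+p}}\poly(\log m).
\]
\end{theorem}

\subsection{Error bounds for conditional generation}

\begin{theorem}\label{thm:main}
Let $S=R$ or $S=\tR$.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{ass:schedule} holds and that $X$ and $R$
have finite second moments. For any bounded Lipschitz estimators $\widehat u$ and
$\widehat v$,
\[
\E\,\KL\bigl(P_{\tX\mid Y}\,\|\,\widehat P^{\,\mathrm{semi}}_{X\mid Y}\bigr)
\le I(\tX;Y\mid\tR)+C_\varepsilon(\cE_u+\cE_v),
\]
where the expectation is over $Y$ and the training data.
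\item[(ii)] Under Assumptions~\ref{ass:schedule}--\ref{ass:tail}, the
least-squares estimators with architectures \eqref{eq:arch} satisfy
\[
\cE_u\le n^{-\frac{2\beta}{2\beta+q+k+1}}\poly(\log n),\qquad
\cE_v\le(n+N)^{-\frac{2\alpha}{2\alpha+d+k+1}}\poly(\log(n+N)).
\]
\end{enumerate}
\end{theorem}

This is \eqref{eq:goal}, with coefficient one on the bias and with
$C_\varepsilon$ equal to $\sup_{t\le\tau}\gamma_t$. The case $N=0$ is the fully
supervised setting. For $S=R$ the hypotheses are the original ones without
exponential integrability, and the constants in (ii) do not depend on
$\varepsilon$. For $S=\tR$ they depend on $\varepsilon$ only through the polynomial
in Assumption~\ref{ass:smooth}.

\subsection{A lower bound for mismatched stages}

The original procedure trains with $S=R$ and outputs $Q_YK$. Each of the two
assertions made about it is, taken separately, contained in
Theorem~\ref{thm:main}. The rates are part (ii) with $S=R$. The KL inequality is
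part (i) with $S=\tR$, which applies however $\widehat v$ was trained. But $\cE_v$
refers to $P_{X\mid R}$ in the first assertion and to $P_{X\mid\tR}$ in the second.
The next result shows that the two cannot be combined.

\begin{proposition}\label{prop:counter}
There is a model with $d=2$, $k=q=1$ and $\eta\equiv1$ that has the following
properties. Assumptions~\ref{ass:schedule}--\ref{ass:tail} hold with $S=R$, the
label $Y$ is independent of $X$, and $u^*$ and $v^*$ are bounded in $(t,z)$ for each
value of the condition. For every $\varepsilon\in(0,1)$ we have
$C_\varepsilon<\infty$, and every sequence of bounded Lipschitz estimators with
$\cE_u+\cE_v\to0$ satisfies
\[
\liminf\ \E\,\KL(P_{\tX\mid Y}\|Q_YK)>0.
\]
\end{proposition}

The exponential integrability condition of \citet{Liu2026} asks that
$\exp(\int_0^\tau2\gamma_t|f^*|^2\diff t)$ be integrable along the exact SDE for a
fixed condition. It holds in this model by boundedness. Since
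$I(\tX;Y\mid\tR)=0$, the quantity \eqref{eq:goal} tends to zero, and so it does not
bound the error of the original procedure. The following weaker guarantee does hold.

\begin{corollary}\label{cor:tv}
Under the conditions of Theorem~\ref{thm:main}(i), with $\cE_v$ defined by $S=R$,
\[
\E\,\TV(P_{\tX\mid Y},Q_YK)\le\E\,\TV(P_{R\mid Y},P_{\tR\mid Y})
+\bigl\{I(X;Y\mid R)+C_\varepsilon(\cE_u+\cE_v)\bigr\}^{1/2}.
\]
\end{corollary}

\begin{remark}\normalfont
The representation map in Proposition~\ref{prop:counter} is discontinuous, and the
original hypotheses force this. Suppose that $P_{U\mid\Theta=\theta}$ does not have
full support. Choose $z$ outside the support with a unique nearest point $x$ in it.
Bayes' formula gives $x_t:=\E[U\mid Z_t=z,\Theta=\theta]\to x$ as $t\to1$. Hence
$f^*(t,z;\theta)=(\dot a_t/a_t)(z-b_tx_t)+\dot b_tx_t$ is unbounded, because
$\int_0^1|\dot a_t/a_t|\diff t=\infty$. Assumption~\ref{ass:smooth} thus requires
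$P_{R\mid Y}$ and $P_{X\mid S}$ to have full support. If $S=R$ and the map is
continuous, its fibers are closed, so the second requirement makes $R$ constant and
contradicts the first. The choice $S=\tR$ has no such obstruction. For instance,
take $(X,Y)$ nondegenerate Gaussian, $R$ linear of rank $k$, and the linear
schedule. Both velocities are then affine in $(z,\theta)$, with coefficients smooth
on $[0,1]$.
\end{remark}

\section{Conclusion}\label{sec:con}

The semi-supervised bound \eqref{eq:goal} follows from the chain rule, a Gaussian
integration by parts and a symmetrization. In each of the last two steps, a
negative quadratic term absorbs the error term, which is why no change of measure
or localization is needed. The bound requires the second stage to receive the kind
of input on which it was trained. Of the two ways to arrange this, training on
noisy representations is the more useful: it needs no knowledge of the latent law,
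and its smoothness hypothesis is compatible with continuous representations.

\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:chain}}

By data processing and the chain rule, the left side is at most
\[
\E\,\KL(P_{R'\mid Y}\|Q_Y)+\E\,\KL(P_{X'\mid R',Y}\|K_{R'}).
\]
The second term equals $\E\,\KL(P_{X',Y\mid R'}\|K_{R'}\otimes P_{Y\mid R'})$. The
chain rule with $X'$ taken first turns this into
$\E\,\KL(P_{X'\mid R'}\|K_{R'})+I(X';Y\mid R')$. All identities hold in
$[0,\infty]$. \qed

\subsection{Proof of Lemma~\ref{lem:sampler}}

Condition on $\Theta=\theta$ and drop it from the notation. The Donsker--Varadhan
formula states that
$\KL(P\|Q)=\sup_{\varphi\in C_c^\infty}
\{\int\varphi\diff P-\log\int e^\varphi\diff Q\}$.
Fix such a $\varphi$, and let $\mu(t,z)$ be the drift in \eqref{eq:sde}. It
suffices to prove
\begin{equation}\label{eq:dual}
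\E\varphi(Z_\tau)-\log\E e^{\varphi(\bar Z_\tau)}
\le\int_0^\tau\frac{\E|\delta_t|^2}{4\eta_t}\diff t,\qquad
\delta_t=\E\Bigl[V_t-\frac{\eta_t}{a_t}G\Bigm|Z_t\Bigr]-\mu(t,Z_t),
\end{equation}
because \eqref{eq:algebra} gives $\delta_t=(1+\eta_tw_t)(f^*-f)(t,Z_t)$.

\emph{Smooth coefficients.} We first prove \eqref{eq:dual} for any continuous
$\eta>0$ and any continuous drift $\mu$ whose first two derivatives in $z$ are
bounded and continuous. The function
$h(t,z)=\E[e^{\varphi(\bar Z_\tau)}\mid\bar Z_t=z]$ is then $C^{1,2}$ and solves
Kolmogorov's backward equation $\partial_th+\mu\cdot\nabla h+\eta\Delta h=0$
\citep[Chapter~5]{Friedman1975}. It is bounded above and away from zero. Its first
two space derivatives are bounded, since with additive noise those of the flow solve
linear ODEs with bounded coefficients. Thus $\psi=\log h$ also has two bounded
space derivatives, and
\[
\partial_t\psi=-\mu\cdot\nabla\psi-\eta\Delta\psi-\eta|\nabla\psi|^2,
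\qquad\psi(\tau,\cdot)=\varphi.
\]
In particular, $\partial_t\psi$ grows at most linearly in $z$, so we may
differentiate $\E\psi(t,Z_t)$ under the expectation. Gaussian integration by parts
gives $\E\Delta\psi(t,Z_t)=a_t^{-1}\E[G\cdot\nabla\psi(t,Z_t)]$. Using
$\dot Z_t=V_t$ and then conditioning on $Z_t$, we obtain
\begin{align*}
\frac{\diff}{\diff t}\E\psi(t,Z_t)
&=\E\Bigl[\Bigl(V_t-\frac{\eta_t}{a_t}G-\mu\Bigr)\cdot\nabla\psi
-\eta_t|\nabla\psi|^2\Bigr]\\
&=\E\bigl[\delta_t\cdot\nabla\psi-\eta_t|\nabla\psi|^2\bigr]
\le\frac{\E|\delta_t|^2}{4\eta_t}.
\end{align*}
Integrate over $[0,\tau]$. By Jensen's inequality,
$\E\psi(0,G)\le\log\E h(0,G)=\log\E e^{\varphi(\bar Z_\tau)}$, and \eqref{eq:dual}
follows.

\emph{General coefficients.} Mollify $f$ in $z$. By \eqref{eq:coef}, we can choose
continuous $\eta^j,w^j,\lambda^j$ converging almost everywhere to $\eta,w,\lambda$,
with $w^j,\lambda^j$ uniformly bounded, $\eta^j\ge(4C_\varepsilon)^{-1}$, and
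$\eta^j\to\eta$ in $L^1$. The resulting drifts $\mu^j$ have Lipschitz constants
$O(1+\eta^j_t)$, and $\sup_z|\mu^j-\mu|/(1+|z|)\to0$ in $L^1[0,\tau]$. Also
$\sqrt{\eta^j}\to\sqrt\eta$ in $L^2$. The inequalities of Doob and Gr\"onwall give
$\bar Z^j_\tau\to\bar Z_\tau$ in probability, so the left side of \eqref{eq:dual}
converges. The integrands on the right converge almost everywhere and are
$O(1+\eta^j_t)$. They are therefore uniformly integrable, and the right side
converges as well. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}

Write $e=V-f^*(\xi)$. For $f\in\cF$, put $h=f(\xi)-f^*(\xi)$ and $g=h(2h-6e)$.
Suprema over $\cF$ may be restricted to rational weights, so they are measurable.
Let $\mathbb P_m$ and $\mathbb P_m'$ denote averages over the sample and over an
independent copy of it. The estimator minimizes $\mathbb P_m(h^2-2eh)$, and
$\E[e\mid\xi]=0$. Hence
\begin{align*}
\E\|\widehat f-f^*\|^2-3\inf_{f}\|f-f^*\|^2
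&\le\E\sup_f\bigl\{\mathbb P_m'(h^2-6eh)-3\mathbb P_m(h^2-2eh)\bigr\}\\
&=\E\sup_f\bigl\{(\mathbb P_m'-\mathbb P_m)g-(\mathbb P_m'+\mathbb P_m)h^2\bigr\}\\
&\le\frac2m\,\E\sup_f\Phi_f,\qquad
\Phi_f=\sum_{i=1}^m(\sigma_ig_i-h_i^2).
\end{align*}
Here the $\sigma_i$ are independent uniform signs. The last step swaps the $i$th
observations of the two samples when $\sigma_i=-1$, and then splits the supremum.

Now condition on the sample. Since $|g_i|\le\Lambda|h_i|$ and
$\cosh x\le e^{x^2/2}$, every fixed $f$ satisfies
\begin{equation}\label{eq:mgf}
\E_\sigma\exp(2\Phi_f/\Lambda^2)
\le\prod_{i=1}^m\exp\bigl(2g_i^2/\Lambda^4-2h_i^2/\Lambda^2\bigr)\le1.
\end{equation}
Group the functions by the values of the indicators $1\{f(\xi_i)>j/m\}$, for
$i\le m$ and integers $|j|\le mM$. There are at most $3m^2M$ indicators. A class
of VC dimension at most $D$ has at most $(s+1)^D$ traces on $s$ points
\citep{Sauer1972}, so there are at most $(4m^2M)^D$ groups.

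Within a group, each $h_i$ varies by at most $1/m$. The derivative of the $i$th
summand of $\Phi_f$ in $h_i$ is bounded by $6|h_i|+6|e_i|\le3\Lambda$, so $\Phi_f$
varies by at most $3\Lambda$. Sum \eqref{eq:mgf} over one representative of each
group and apply Jensen's inequality:
\[
\E_\sigma\sup_f\Phi_f\le\tfrac12\Lambda^2D\log(4m^2M)+3\Lambda
\le2\Lambda^2D\log(4m^2M).
\]
The last step uses $\Lambda\ge2$. Averaging over the sample proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We use two published facts about ReLU networks.
\begin{enumerate}
\item[(N1)] There is $c=c(p,\kappa)$ such that, for all integers $i,j\ge1$, every
function in $\mathcal H^\kappa([0,1]^p,A)$ is uniformly within
$cA(ij)^{-2\kappa/p}$ of a network of width at most $ci\log(8i)$ and depth at most
$cj\log(8j)$ \citep[Corollary~3.1]{Jiao2023}.
\item[(N2)] An architecture with $s$ parameters and $L$ layers has pseudodimension
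$O(sL\log s)$ \citep{Bartlett2019}.
\end{enumerate}
The least-squares problem separates over output coordinates, so fix one coordinate
$V$ of $V_T$. By Assumptions~\ref{ass:schedule} and~\ref{ass:tail}, $|\xi|$ and
$|V|$ have finite exponential moments. By conditional Jensen, so does $|f^*(\xi)|$.
Take $c_0$ large and $\rho=c_0\log m$. Integrating the exponential tails, with a
union bound for $\Lambda$, gives
\[
\E\Lambda^2\lesssim M^2+\log^2m,\qquad
\Pr(\xi\notin\mathbb I_\rho)\lesssim m^{-1},\qquad
\E(|f^*(\xi)|-M)_+^2\lesssim m^{-1}.
\]

Rescale $\mathbb I_\rho$ to the unit cube. By Assumption~\ref{ass:smooth}, the
rescaled $f^*$ has H\"older bound $\poly(\log m)$. Apply (N1) with the largest $i,j$
that $W,L$ allow, so that $ij\gtrsim WL/\log^2(WL)$. Absorb the rescaling into the
first layer, and pad the depth using $x=x_+-(-x)_+$. This gives a network $g$ of
width at most $W$ and depth $L$ with
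\[
\delta:=\sup_{\mathbb I_\rho}|g-f^*|\le(WL)^{-2\kappa/p}\poly(\log m).
\]
Clipping is $1$-Lipschitz, so the clipped network $f\in\cF$ satisfies
\[
|f-f^*|\le\delta+2M\,1\{\xi\notin\mathbb I_\rho\}+(|f^*|-M)_+.
\]
Clipping does not increase the pseudodimension, and there are $O(W^2L)$ parameters.
Hence (N2) gives $D\lesssim(WL)^2\log(WL)$. Lemma~\ref{lem:ls} now yields
\[
\cE(\widehat f)\le\Bigl\{(WL)^{-4\kappa/p}+\frac{(WL)^2}{m}\Bigr\}\poly(\log m).
\]
By \eqref{eq:arch}, both terms are at most
$m^{-2\kappa/(2\kappa+p)}\poly(\log m)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:sampler} to each stage with the training data fixed, and then
average:
\begin{equation}\label{eq:stages}
\E\,\KL(P_{\tR\mid Y}\|Q_Y)\le C_\varepsilon\cE_u,\qquad
\E\,\KL(P_{\tX\mid S}\|K_S)\le C_\varepsilon\cE_v.
\end{equation}
For either choice of $S$, the variables $\tX$ and $\tR$ are independent given $S$.
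Hence $P_{\tX\mid\tR=r}=\int P_{\tX\mid S=s}\,H_r(\diff s)$, and joint convexity of
the divergence gives
\[
\E\,\KL(P_{\tX\mid\tR}\|H_{\tR}K)\le\E\,\KL(P_{\tX\mid S}\|K_S).
\]
Lemma~\ref{lem:chain}, applied to $(\tX,\tR,Y)$ and the kernels $Q$ and $HK$,
proves (i). Part (ii) is Theorem~\ref{thm:rate} for the two stages. \qed

\section{Proofs for mismatched stages}\label{app:mismatch}

\subsection{Proof of Proposition~\ref{prop:counter}}

\emph{The model.} Let $\omega_t=\frac\pi2(1-t)^2$, $a_t=\sin\omega_t$ and
$b_t=\cos\omega_t$. Assumption~\ref{ass:schedule} holds. The weight
$w_t=b_t/(a_t|\dot\omega_t|)$ is bounded on $(0,\tau]$, so $C_\varepsilon<\infty$.
Define the symmetric discrete measures
\[
\nu_1=\sum_{j\ge1}j^{-3}\sum_{i\in\mathbb Z}\delta_{i/j},\qquad
\nu_2=\sum_{j\ge1}j^{-3}\sum_{i\in\mathbb Z}\delta_{\sqrt2\,i/j}.
\]
Both give uniformly bounded mass to intervals of length one. For $0<a\le1$, the
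term $j=\lceil1/a\rceil$ shows that $\nu_l([x-a,x+a])\ge a^3/8$ for every $x$.

Take independent variables $Y\sim\mathcal N(0,1)$, $R\sim\mathcal N(1,1)$, $J_1$
and $J_2$, where $J_l$ has law proportional to $e^{-x^2/2}\nu_l(\diff x)$. Set
\[
X=(R+J_1,\,R+J_2).
\]
Since $1$ and $\sqrt2$ are linearly independent over $\mathbb Q$, the difference
$X_1-X_2$ determines $J_1$. Thus $R$ is a Borel function of $X$. All variables have
sub-Gaussian tails, so Assumption~\ref{ass:tail} holds.

\emph{The velocities.} Since $a\dot a+b\dot b=0$, the Gaussian variables $V_t$ and
$Z_t$ of Stage~1 are independent. Hence $u^*=\dot b_t$, which is bounded and
Lipschitz.

In Stage~2, condition on $R=r$ and $Z_t=z$, and put $x=b_t(z_l-b_tr)$. Using
$a^2+b^2=1$, we find $\dot a_tG_l+\dot b_tJ_l=\dot\omega_t(x-J_l)/a_t$. Completing
the square shows that the conditional law of $J_l$ is proportional to
$e^{-\zeta^2/2}\nu_l(\diff x')$, where $\zeta=(x-x')/a_t$. Write
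$\langle\cdot\rangle$ for averages under this law. Then
\begin{equation}\label{eq:vstar}
v_l^*(t,z;r)=\dot b_tr+g_l\bigl(t,b_t(z_l-b_tr)\bigr),\qquad
g_l(t,x)=\dot\omega_t\langle\zeta\rangle.
\end{equation}
Let $s=1-t$ and $\ell=\log^2(e/s)$, so that $a_t\asymp s^2$ and
$|\dot a_t|\le|\dot\omega_t|=\pi s$. The two mass bounds on $\nu_l$ give
$\langle e^{\zeta^2/4}\rangle\lesssim a_t^{-3}$, and therefore
$\langle\zeta^4\rangle\lesssim\ell$, uniformly in $x$. Differentiation gives
\[
a\,\partial_x\langle\zeta\rangle=1-\operatorname{Var}(\zeta),\qquad
a\,\partial_a\langle\zeta\rangle
=\operatorname{Cov}(\zeta,\zeta^2)-\langle\zeta\rangle,
\]
and both expressions are $O(\ell)$. Consequently
\[
|g_l|\lesssim s\ell,\qquad|\partial_xg_l|\lesssim\ell/s,\qquad
|\partial_tg_l|\lesssim\ell.
\]
An increment of size $h$ in $x$ changes $g_l$ by
$O(\ell\min\{s,h/s\})=O(\ell s^{1/3}h^{1/3})=O(h^{1/3})$. An increment of size $h$
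in $t$ changes it by $O(h^{1/2})$, because $\ell\in L^2(0,1)$. With $g_l(1,x)=0$,
the function $g_l$ is thus bounded and $1/3$-H\"older on $[0,1]\times\Rbb$.

By \eqref{eq:vstar}, $|v^*|\lesssim1+|r|$, and Assumption~\ref{ass:smooth} holds
with $\beta=1$ and $\alpha=1/3$. Extending the fields constantly in time outside
$[0,1]$ gives the same property on the cubes $[-\rho,\rho]^p$ used by
\citet{Liu2026}.

\emph{The error.} Let $K_r^*$ be the law of $a_\tau G+b_\tau(r+J_1,r+J_2)$. The
target is $P_{\tX\mid Y}=P_RK^*$, with mean $(b_\tau,b_\tau)$. The law
$P_{\tR}K^*$ has mean $(b_\tau^2,b_\tau^2)$. Since $0<b_\tau<1$, these laws differ.

The generator converges to the second of them. Indeed,
\[
\E\,\TV(Q_YK,P_{\tR}K^*)\le\E\,\TV(Q_Y,P_{\tR})
+\int\E\,\TV(K_r,K_r^*)\,P_{\tR}(\diff r).
\]
By \eqref{eq:stages} and Pinsker's inequality, the first term tends to zero, and
the integrand tends to zero in $L^1(P_R)$. The integrand is at most one and
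$P_{\tR}\ll P_R$, so the integral tends to zero too. The inequalities of Pinsker
and Jensen now give
\[
\liminf\ \E\,\KL(P_{\tX\mid Y}\|Q_YK)\ge2\,\TV(P_RK^*,P_{\tR}K^*)^2>0,
\]
as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

Kernels contract total variation, so
\[
\TV(P_{\tX\mid Y},Q_YK)\le\TV(P_{\tX\mid Y},P_{R\mid Y}K)
+\TV(P_{R\mid Y},P_{\tR\mid Y})+\TV(P_{\tR\mid Y},Q_Y).
\]
Apply Lemma~\ref{lem:chain} to $(\tX,R,Y)$ with first kernel $P_{R\mid Y}$.
Together with \eqref{eq:stages} and $I(\tX;Y\mid R)\le I(X;Y\mid R)$, it gives
\[
\E\,\KL(P_{\tX\mid Y}\|P_{R\mid Y}K)\le I(X;Y\mid R)+C_\varepsilon\cE_v.
\]
Bound the first and third terms by Pinsker's inequality, using this estimate and
\eqref{eq:stages} respectively. The result follows from Jensen's inequality and
$\sqrt{x/2}+\sqrt{y/2}\le\sqrt{x+y}$. \qed

\end{document}
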